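# Tight Mistake Bounds for Separable Multi-Class Learning with Low-Rank Graph Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online multi-class classifiers on graphs often represent each vertex by $d$ Laplacian eigenvectors. Their mistake bounds grow quadratically with the norm of a separating weight matrix. We determine how far such bounds can be improved. Suppose that the features lie in the unit ball and that $K$ classes are separated with margin one by a matrix of Frobenius norm at most $B$. Then the optimal worst-case number of mistakes is $\Theta(P\log(1+B^2/P))$, where

$$P=kd\,\frac{\log(2K_*/k)}{\log(2B^2/k)},\qquad k=\min\{K,K_*\},\qquad K_*=B^{2(d-1)/(d+3)}.$$

The constants are absolute, and the formula holds for all $d\ge2$, $K\ge2$ and $B\ge1$. The lower bound holds on specially constructed weighted graphs. The matching learner is not computationally efficient. For selective sampling at query rate $q$, the optimum is multiplied by $\Theta(1/q)$. We also show that the algorithms CMOG and MSG of Yang et al., under any tuning, can be forced by an adaptive adversary to make $\Omega(B^2)$ mistakes with rank two and four classes, where the optimum is $\Theta(\log B)$.

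## I. INTRODUCTION

In online graph classification, vertices arrive one at a time and the learner predicts the class of each. A selective sampler must also decide which labels to request. Building on the second-order Perceptron [6] and its graph version [11], Yang et al. [19] proposed a multi-class learner, CMOG, and a selective sampler, MSG. Both save computation by keeping only $d$ Laplacian eigenvectors and by sharing one covariance matrix among all classes. On data separated by a matrix of norm $B$, their analysis of CMOG gives $O(B^2)$ mistakes.

This leaves three questions. First, how do the rank, the number of classes and the norm jointly determine the best possible bound? The multi-class Perceptron makes at most $2B^2$ mistakes [7], [8], which is optimal up to a constant when the dimension is of order $B^2$ [3]. Halving methods make $O(Kd\log B)$ mistakes; see [12]. Without a norm constraint the Natarajan dimension is known exactly [16], but it does not show what a given norm allows. Second, what does a limited query rate cost? Third, does a learner with one shared covariance matrix benefit from low rank in the worst case?

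We answer these questions for separable data. Our main result is the formula in the abstract. To our knowledge, it is the first bound that is tight in $d$, $K$ and $B$ simultaneously. Informally, telling the classes apart uses up some of the dimensions, and each class poses a binary learning problem in the remaining ones. One consequence is a sharp threshold: when $K\ge B^2$, the quadratic bound becomes optimal at rank $(8+o(1))\log B/\log\log B$.

The lower bound packs many binary searches into a small space. It uses a code whose differences have no dominant coordinate, together with a construction in which many searches share their competing classes. The upper bound locates each weight vector in a cap of a coarsely known convex body. It draws on the approximation arguments of Dudley [10] and Bronshtein [5], on Minty's parametrization of monotone sets [17], and on the volume products of caps and dual caps used by Arya et al. [1], [2].

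Section II describes the features. Section III proves the two matching bounds, and Section IV extends them to selective sampling. Section V gives the example for CMOG and MSG. Section VI concludes.

## II. GRAPH CLASSIFICATION

We fix notation and then show that any finite set of feature vectors can arise from a graph.

### A. Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\nu=d-1$. The letters $c,C$ denote positive absolute constants that may change between lines. The unit ball of $\mathbb R^d$ is $\mathbb B$, and volume is normalized so that $\mathrm{vol}(\mathbb B)=1$. A compact convex set $E$ has support function $h_E(x)=\max_{u\in E}u\cdot x$ and polar $E^\circ$. We use four standard facts.

* **(F1)** For $0<\eta\le2$, an $\eta$-separated subset of the unit sphere has at most $2d(1+2/\eta)^\nu\le(16/\eta)^\nu$ points, by comparison of volumes.
* **(F2)** Every origin-symmetric convex body satisfies $\mathrm{vol}(E)\,\mathrm{vol}(E^\circ)\ge c^d$ (Bourgain–Milman [4]).
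* **(F3)** Every convex body satisfies $\mathrm{vol}(E-E)\le4^d\,\mathrm{vol}(E)$ (Rogers–Shephard; see [18]).
* **(F4)** For $t\ge0$, $\mathrm{vol}(tE+\mathbb B)$ is a polynomial in $t$ with nonnegative coefficients (Steiner; see [18]).

### B. Low-rank Features

Consider a connected weighted graph with Laplacian $L$. Let $\lambda_1,\dots,\lambda_d$ be its smallest nonzero eigenvalues, with orthonormal eigenvectors $v_1,\dots,v_d$. As in [19], the *rank-$d$ features* are the columns of

$$\hat M=[\lambda_1^{-1/2}v_1,\dots,\lambda_d^{-1/2}v_d]^\top .$$

A weight matrix $U=[u_1,\dots,u_K]$ gives scores $F=\hat M^\top U$. Their Laplacian penalty is $\mathrm{tr}(F^\top LF)=\|U\|_F^2$.

**Definition 1.** *A sequence $(x_t,y_t)\in\mathbb B\times[K]$ is $B$-separable if some $U$ with $\|U\|_F\le B$ satisfies $(u_{y_t}-u_j)\cdot x_t\ge1$ for all $t$ and all $j\ne y_t$.*

**Lemma 1.** *For every finite multiset $X\subset\mathbb B$, there is a connected weighted graph whose rank-$d$ features lie in $\mathbb B$ and include $X$, up to a common orthogonal map.*

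*Proof.* Add vectors of $\mathbb B$ along the eigenvectors of $\sum_{x\in X}xx^\top$ until this sum is a positive multiple of $I$. Then add the negative of every vector, and two zero vectors. The resulting $d\times n$ matrix $Z$ has $Z\mathbf 1=0$ and $ZZ^\top=\sigma I$ for some $\sigma>0$.

The projection $\Pi=Z^\top Z/\sigma$ has entries in $[-1,1]$. Put

$$L=\mu\Big(I-\frac{\mathbf 1\mathbf 1^\top}{n}-\frac{\Pi}{2n}\Big),\qquad\text{where }\mu\Big(1-\frac1{2n}\Big)=\frac1\sigma .$$

Its rows sum to zero and its off-diagonal entries are negative, so it is the Laplacian of a connected graph. Its nonzero eigenvalues are $1/\sigma$, on the row space of $Z$, and $\mu>1/\sigma$. Hence $\hat M=Z$ up to an orthogonal map. □

## III. ONLINE LEARNING

This section defines the optimal bound and proves it from below and from above.

### A. Problem Setting

In each round the learner receives a new vertex, predicts a class, and sees the true class. As in [19], the sequence need not exhaust the graph. Throughout, $d\ge2$, $K\ge2$ and $B\ge1$. Define

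$$K_*=B^{2\nu/(d+3)},\qquad k=\min\{K,K_*\},\qquad R=B/\sqrt k,$$

$$D=d\,\frac{\log(2K_*/k)}{\log(2R^2)},\qquad \Psi=kD\log\Big(1+\frac{R^2}{D}\Big).$$

Thus $kD$ is the quantity $P$ of the abstract. Since $1\le k\le K_*\le B^2$, we have $R\ge1$ and $1/(2R^2)\le D\le d$. It follows that

$$\Psi\le B^2,\qquad \Psi\le 2kD\log(2R^2)=2kd\log(2K_*/k).\tag{1}$$

For every $\kappa>0$ we also have

$$\frac{B}{\sqrt\kappa}\,\kappa^{-2/\nu}=\Big(\frac{K_*}{\kappa}\Big)^{\alpha},\qquad \alpha=\frac12+\frac2\nu\in\Big(\frac12,\frac52\Big].\tag{2}$$

### B. Lower Bound

We use random paths in a multi-class Littlestone tree [9].

**Definition 2.** *A coin sequence of length $N$ is generated by $N$ independent fair bits. The first $t-1$ bits determine a point $x_t\in\mathbb B$ and two distinct candidate labels, and bit $t$ selects $y_t$ from the two. The sequence has type $(\kappa,\rho)$ if it uses at most $2\kappa$ labels, and every outcome is separated with margin one by class vectors of norm at most $\rho$, with winning score always at least one.*

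Unused classes can be given the zero vector. So every outcome is $B$-separable when $2\kappa\le K$ and $2\kappa\rho^2\le B^2$.

Our first lemma places $m$ binary searches at each of $\kappa$ sites.

**Lemma 2.** *Let $1\le m\le\nu$ and $p\ge1$ be integers. Let $0<\ell\le Z$, $w>0$ and $\sigma=\ell w$. Take $\kappa$ sites in $\mathbb R^\nu$ of norm at most $Z$. Suppose that every difference $\Delta$ of distinct sites satisfies*

$$\|\Delta\|^2\ge8\max\{\sigma,\ \ell\|\Delta'\|_\infty,\ w\|\Delta'\|_1\},$$

*where $\Delta'$ consists of its first $m$ coordinates. Then there is a coin sequence of length $\kappa mp$ and type $\big(\kappa,\ C2^pZ(Z+w\sqrt m)/\sigma\big)$.*

*Proof.* Divide $[\ell/2,\ell]$ into $2^p$ equal intervals. For each site $a$ and each $i\le m$, let $\tau_{a,i}$ be the midpoint of an independent, uniformly random interval. Site $a$ owns two classes, with affine scores $f_a$ and $f_a+g_a$, where

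$$f_a(z)=a\cdot z-\frac{\|a\|^2}2+\frac{Z^2}2+\sigma,\qquad g_a(z)=\frac\sigma2\Big(\sum_{i\le m}\frac{z_i-a_i}{\tau_{a,i}}-1\Big).$$

Run a binary search for each $\tau_{a,i}$ by presenting $p$ points $z=a+te_i$, where $t$ is an interval endpoint. Label each point with the higher-scoring class of site $a$. Since $g_a(z)=\sigma(t-\tau_{a,i})/(2\tau_{a,i})$, each label is a fresh fair bit, and $|g_a(z)|\ge\sigma2^{-p-3}$. The winning score is at least $f_a(z)\ge\sigma$.

For another site $a'$, put $\Delta=a-a'$. Then

$$f_a(z)-f_{a'}(z)=\tfrac12\|\Delta\|^2+t\Delta_i,\qquad g_{a'}(z)\le w\|\Delta'\|_1+\sigma/2 .$$

The winner therefore leads both classes of $a'$ by at least $(\frac12-\frac18-\frac18-\frac1{16})\|\Delta\|^2\ge\sigma$.

Use the features $x=(1,z/Z)/3\in\mathbb B$. An affine score $\beta+v\cdot z$ corresponds to the vector $3(\beta,Zv)$. For our scores this vector has norm at most $CZ(Z+w\sqrt m)$, because $\sigma\le Zw$. Multiplying all class vectors by $2^{p+3}/\sigma$ gives margin one. □

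To search in all $\nu$ directions, we need sites whose differences have no dominant coordinate. The next lemma provides them at the loss of only a constant factor per coordinate.

**Lemma 3.** *For all integers $N,\nu\ge1$, some subset of $[N]^\nu$ of size at least $(N/C)^\nu$ has $\|\Delta\|^2\ge\nu\|\Delta\|_\infty$ for all its differences $\Delta$.*

*Proof.* Starting from $[N]^\nu$, we thin the set twice for each $j\ge0$ with $16^j\le N$. Put $s=16^j$ and $g=8^j$.

First, for a shift $\theta\in\{0,\dots,s-1\}^\nu$, write $a_i+\theta_i=sq_i+r_i$ with $0\le r_i<s$. Keep $a$ only if every $r_i\le s-g$. For $j=0$ all points survive. For $j\ge1$, averaging shows that some shift retains a fraction at least $(1-2^{-j})^\nu\ge\exp(-2^{1-j}\nu)$. Any two survivors satisfy $|a_i-a_i'|\ge g|q_i-q_i'|$ for all $i$.

Second, color $\mathbb Z^\nu$ so that distinct vectors within $\ell_1$ distance $16\cdot4^{-j}\nu$ get different colors. Greedy coloring uses at most $V_j$ colors, where $V_j$ counts the integer points in an $\ell_1$ ball of that radius. For $0<t<1$,

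$$V_j\le t^{-16\cdot4^{-j}\nu}\Big(\frac{1+t}{1-t}\Big)^\nu .$$

Taking $t=2^{-j-1}$ gives $\log V_j\le\nu\big(16(j+1)4^{-j}+2^{1-j}\big)$. Give each point the color of its vector $q$, and keep the most frequent color.

The losses in the exponent are summable over $j$, so a fraction $C^{-\nu}$ survives all stages. Suppose that two survivors have $16^j\le\|\Delta\|_\infty<16^{j+1}$. Their vectors $q,q'$ at stage $j$ are distinct and have the same color. Hence

$$\|\Delta\|^2\ge g^2\|q-q'\|_1\ge16^{j+1}\nu\ge\nu\|\Delta\|_\infty.\qquad□$$

In Lemma 2, deepening the searches also multiplies the cost of separating the sites by $2^p$. The next construction makes the two costs additive.

**Lemma 4.** *Let $m,p,\kappa\ge1$ be integers with $\nu'=\nu-2m\ge2^p$ and $\kappa\ge2^p$. Then there is a coin sequence of length at least $\kappa mp/2$ and type $\big(\kappa,\ C(\kappa^{2/\nu'}+64^p\sqrt m)\big)$.*

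*Proof.* By a volume argument, the ball of radius $8\kappa^{1/\nu'}$ in $\mathbb R^{\nu'}$ contains $\lfloor\kappa/2^p\rfloor$ points at mutual distance at least 8. Call them hubs. Attach to each hub $o$ the sites $o+\sqrt5e_j$ for $j\le2^p$. Each site has squared distance 5 from its hub, and at least 10 from every other site or hub. All these points have norm at most $Z=8\kappa^{1/\nu'}+3$.

Build a binary tree of intervals of depth $p$ with root $[0,1]$. The children of $[e,e+s]$ are $[e,e+s/8]$ and $[e+7s/8,e+s]$, and its *test point* is $v=e+s/4$. The left child lies within $s/4$ of $v$, and the right child is at least $5s/8$ away. The test point of any other internal node lies in one of these children or outside $[e,e+s]$, so it is at least $s/8$ away from $v$.

Each class has a location $a'\in\mathbb R^{\nu'}$ and parameters $\phi\in[0,1]^m$. There are two kinds of class.

* Each site has a *private class* located at that site. Its parameters are the left endpoints of $m$ independent, uniformly random leaves.
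* Each hub has one *shared class* for each test point $v$. It is located at the hub, and all its parameters equal $v$.

There are at most $2\kappa$ classes. Give each the vector

$$u=3\Big(6-\|a'\|^2,\ \ 2Za',\ \ 64^p(\phi_i,\phi_i^2)_{i\le m}\Big)\in\mathbb R^d,$$

which has the claimed norm.

For each site $a$ and each $i\le m$, descend the tree towards the $i$-th leaf of its private class. At a node of depth $j<p$ with test point $v$, present

$$x=\tfrac13\Big(1,\ \ a/Z,\ \ 64^{j+1-p}(2v,-1)\text{ in block }i\text{ and zero in the other blocks}\Big)\in\mathbb B .$$

The score of a class is $6+\|a\|^2+64^{j+1}v^2$ minus the penalty

$$\|a-a'\|^2+64^{j+1}(\phi_i-v)^2 .$$

The node has length $s=8^{-j}$. So the private class of $a$ has penalty at most 4 if the path turns left, and at least 25 if it turns right. The shared class for $v$ at the hub of $a$ has penalty exactly 5. Every other class has penalty at least 6.

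Each turn thus selects one of two known labels, which wins with margin and score at least one. There are at least $\kappa/2$ sites, and each contributes $mp$ turns. □

**Theorem 1.** *For all $d\ge2$, $K\ge2$ and $B\ge1$, there is a coin sequence of length at least $c\Psi$ whose outcomes are all $B$-separable. Consequently, on some connected weighted graph, every randomized learner makes at least $c\Psi$ expected mistakes on a random sequence of distinct vertices that is $B$-separable in the rank-$d$ features. This holds even if the learner knows the graph.*

*Proof.* The second claim follows from the first. Apply Lemma 1 to sufficiently many copies of all possible points, and always present the first unused copy. Every prediction is then wrong with probability at least $1/2$.

For the first claim, fix a large absolute constant $b$, and then an absolute constant $b'$ that is large in terms of $b$. If $K_*\le b'$, then $\Psi\le B^2$ is bounded by a constant. In that case a single unit vector with a random label from $\{1,2\}$ suffices.

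Otherwise put

$$\kappa=\max\{1,\lfloor k/b'\rfloor\},\qquad R_0=B/\sqrt\kappa,\qquad \varepsilon_0=R_0\kappa^{-2/\nu}.$$

Then $2\kappa\le K$ and $k/(2b')\le\kappa\le\min\{k,K_*/b'\}$. By (2),

$$R\le R_0\le\sqrt{2b'}\,R,\qquad (b'K_*/k)^{1/4}\le\varepsilon_0\le R_0 .\tag{3}$$

It suffices to construct a sequence of type $(\kappa,R_0/2)$ and length at least $c\Psi$.

*Case 1: $R_0\ge\nu^2$.* Take $\kappa$ sites from Lemma 3 with $N=\lceil C\kappa^{1/\nu}\rceil$. Their differences are nonzero integer vectors, so Lemma 2 applies with

$$m=\nu,\qquad \ell=\nu/8,\qquad w=1/8,\qquad Z=\max\{N\sqrt\nu,\nu\}.$$

The class norms are at most $C2^p\max\{\kappa^{2/\nu},\nu\}\le C2^pR_0/\sqrt{\varepsilon_0}$. Since $\varepsilon_0$ is large, we can choose an integer $p\ge c\log\varepsilon_0$ for which this is at most $R_0/2$. The length $\kappa\nu p$ is at least $c\Psi$ by (1) and (3).

*Case 2: $R_0<\nu^2$.* Put $D_0=\nu\log\varepsilon_0/(8\log R_0)$. By (3), $cD\le D_0\le\nu/8$. Also $D_0\ge\nu\log\varepsilon_0/(16\log\nu)\ge1$.

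Let $m=\lfloor\min\{D_0,R_0^2/b\}\rfloor\ge1$, and let $p\ge1$ be maximal subject to $64^{p-1}\sqrt{bm}\le R_0$. Maximality gives $p\ge c\log(1+R_0^2/m)$. Either $m\ge D_0/2$ or $m\ge R_0^2/(2b)$, and in both cases

$$mp\ge cD_0\log(1+R_0^2/D_0)\ge cD\log(1+R^2/D).$$

So it is enough to obtain length $\kappa mp/2$.

If $\kappa\le\nu/2$, apply Lemma 2 to the last $\kappa$ coordinate vectors, with $Z=\ell=1$ and $w=1/4$. Here $\Delta'=0$, and the class norms are at most $C2^p\sqrt m\le CR_0/\sqrt b\le R_0/2$.

If $\kappa>\nu/2$, apply Lemma 4. Its hypotheses hold because $\nu'\ge\nu/2$, and because $64^p\le R_0<\nu^2$ gives $2^p\le\nu^{1/3}\le\nu/2$. Moreover, $m\le D_0$ implies

$$\kappa^{2/\nu'}=(R_0/\varepsilon_0)^{\nu/\nu'}\le(R_0/\varepsilon_0)\,R_0^{4m/\nu}\le R_0/\sqrt{\varepsilon_0}.$$

The class norms are therefore at most $CR_0(\varepsilon_0^{-1/2}+b^{-1/2})\le R_0/2$. □

### C. Upper Bound

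For each class $y$ that appears, let $x_y$ be its first feature vector, rescaled to unit length. Then

$$(u_y-u_{y'})\cdot x_y\ge1\qquad\text{for all }y'\ne y.\tag{4}$$

We first count these classes by a packing argument in the manner of [10].

**Lemma 5.** *A $B$-separable sequence contains at most $C_0k$ distinct labels, for an absolute constant $C_0\ge4$.*

*Proof.* Fix $\rho\ge1$. For each appearing class with $\|u_y\|\le\rho$, choose $s_y\ge\rho$ so that $z_y=u_y+s_yx_y$ has norm $2\rho$. By (4),

$$\|z_y-z_{y'}\|^2\ge4(u_y-u_{y'})\cdot(s_yx_y-s_{y'}x_{y'})\ge8\rho .$$

By (F1), there are at most $(C_1\rho)^{\nu/2}$ such classes, with $C_1$ absolute. At most $B^2/\rho^2$ classes have larger norm.

Let $\rho_*=B^{4/(d+3)}$, so that $\rho_*^{\nu/2}=B^2/\rho_*^2=K_*$. If $\rho_*\ge C_1$, the choice $\rho=\rho_*/C_1$ bounds the count by $CK_*$. Otherwise, (4) shows that all but one appearing class has norm at least $1/2$, so the count is at most $1+4B^2\le CK_*$. The count is also at most $K$. □

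The next lemma is Bronshtein's entropy bound [5]. We include a proof because we need its dependence on the dimension.

**Lemma 6.** *For $0<\delta\le\rho$, the nonempty compact convex subsets of $\rho\mathbb B$ split into at most $\exp\big((C_2\rho/\delta)^{\nu/2}\big)$ families, within each of which support functions differ by at most $\delta$ on unit vectors. The constant $C_2\ge1$ is absolute.*

*Proof.* Let $g_E(z)=(\|z\|^2-\mathrm{dist}(z,E)^2)/2$. Its gradient is the projection onto $E$, which is 1-Lipschitz and has norm at most $\rho$. For two sets $E,E'$, let $f=g_E-g_{E'}$, and let $\|f\|_\infty$ be the maximum of $|f|$ on the sphere of radius $2\rho$.

Suppose that $h_E(x)-h_{E'}(x)=\theta>0$ for a unit vector $x$. Take a maximizer $u\in E$ of $u\cdot x$, and a point $z=u+sx$ on this sphere with $s\ge\rho$. Then $\mathrm{dist}(z,E)=s$ and $\mathrm{dist}(z,E')\ge s+\theta$, so $f(z)\ge\rho\theta$. It therefore suffices to find families of $\|\cdot\|_\infty$-diameter at most $\rho\delta$.

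At a maximizer $z_0$ of $|f|$ on the sphere, $\nabla f(z_0)=\lambda z_0$ with $|\lambda|\le1$. For $z$ on the sphere we have $z_0\cdot(z-z_0)=-\|z-z_0\|^2/2$, and hence

$$|f(z)-f(z_0)|\le2\|z-z_0\|^2 .$$

Given a family of diameter at most $\eta\le4\rho^2$, take a $\sqrt{\eta/8}$-net of the sphere. By (F1), it needs at most $(C\rho^2/\eta)^{\nu/2}$ points. At each net point, split the possible values of $g_E$ into four intervals of length $\eta/4$. Each resulting subfamily has diameter at most $\eta/4+2\eta/8=\eta/2$.

The initial diameter is at most $4\rho^2$. Repeat the splitting while $\eta>\rho\delta$, and sum the geometric series of net sizes. □

The main lemma shows that a coarse approximation of the convex hull of the class vectors, together with $x_y$, locates $u_y$ well on average.

**Lemma 7.** *Let $\kappa,\rho\ge1$ and $\varepsilon=2+\rho\kappa^{-2/\nu}$. There are a number $\delta\ge1$ and a list of at most $e^\kappa$ convex bodies, depending only on $d,\kappa,\rho$, with the following property.*

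*Take a nonempty collection of at most $\kappa$ pairs $(u_y,x_y)$ that satisfy (4), $\|u_y\|\le\rho$ and $\|x_y\|=1$. Let $h(x)=\max_yu_y\cdot x$. For some listed body $E$, the sets*

$$Q_y=\{u\in E:\ u\cdot x_y\ge h_E(x_y)-4\delta\},$$

$$M_y=\{w:\ |w\cdot x|\le1+h(x)-u_y\cdot x\ \text{ for all }x\in\mathbb B\}$$

*satisfy $u_y+M_y\subset Q_y\subset4\rho\mathbb B$, and*

$$\sum_y\log\frac{\mathrm{vol}(Q_y)}{\mathrm{vol}(M_y)}\le C\kappa d\log\varepsilon,\tag{5}$$

$$\sum_y\log\mathrm{vol}(Q_y/\sqrt\rho+\mathbb B)\le C\kappa(d\log\varepsilon+\log\rho).\tag{6}$$

*Proof.* Put $\delta=\min\{\rho,C_2\varepsilon\}$. If $\delta<\rho$, take one set from each family of Lemma 6. Otherwise take only $\{0\}$. Adding $2\delta\mathbb B$ to each gives a list of at most $e^\kappa$ bodies. One of them satisfies $h+\delta\le h_E\le h+3\delta$ on unit vectors, and so lies in $4\rho\mathbb B$.

For $w\in M_y$ we have $(u_y+w)\cdot x\le h(x)+1$ on unit vectors, and $(u_y+w)\cdot x_y\ge h(x_y)-1$. This gives $u_y+M_y\subset Q_y$.

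We will use the following consequence of Jensen's inequality:

(J) If at most $\kappa$ positive numbers have sum at most $\kappa\Lambda$, where $\Lambda\ge1$, then their logarithms have sum at most $\kappa(1+\log\Lambda)$.

*Shrinking the caps.* Let $Q_y'=(1-\tau)u_y+\tau Q_y$ with $\tau=1/(24\delta)$. For $u\in Q_y'$ and $y'\ne y$,

$$|u\cdot x_y-h(x_y)|\le\tfrac18,\qquad u\cdot x_{y'}\le h(x_{y'})-(1-\tau)+\tfrac18\le h(x_{y'})-\tfrac56 .$$

Thus, for $u\in Q_y'$ and $u'\in Q_{y'}'$,

$$(u-u')\cdot x_y\ge\tfrac12,\qquad (u'-u)\cdot x_{y'}\ge\tfrac12 .\tag{7}$$

*Proof of (6).* By (7),

$$\|(u+\rho x_y)-(u'+\rho x_{y'})\|^2\ge4\rho\,(u-u')\cdot(x_y-x_{y'})\ge4\rho .$$

So the sets $Q_y'+\rho x_y+\sqrt\rho\,\mathbb B$ have disjoint interiors. They lie in $6\rho\mathbb B$, and each contains a translate of $\tau(Q_y+\sqrt\rho\,\mathbb B)$. Therefore

$$\sum_y\mathrm{vol}(Q_y/\sqrt\rho+\mathbb B)\le(144\delta)^d\rho^{d/2}\le\kappa\,(144\delta)^d\varepsilon^{\nu/2}\sqrt\rho .$$

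Now (J) gives (6).

*Proof of (5).* The sets $Q_y'+jx_y$, over all $y$ and all integers $0\le j\le\rho$, are pairwise disjoint. For a fixed $y$, this holds because $Q_y'$ has width at most $1/4$ along $x_y$. For $y\ne y'$, an equality $u+jx_y=u'+j'x_{y'}$ would give

$$\|u-u'\|^2=(u-u')\cdot(j'x_{y'}-jx_y)\le0,$$

so $u=u'$, contrary to (7). All these sets lie in $5\rho\mathbb B$. Hence $\sum_y\mathrm{vol}(Q_y)\le(120\delta)^d\rho^\nu$.

Next consider the convex bodies $N_y=\{x\in\mathbb B:h(x)-u_y\cdot x\le1\}$. On the set $\frac34x_y+\frac14N_y\subset\mathbb B$, class $y$ leads all others by at least $1/2$. These sets are therefore disjoint, and $\sum_y\mathrm{vol}(N_y)\le4^d$.

We have $0\in N_y$, and $x/(1+h(x)-u_y\cdot x)\in N_y$ for every $x\in\mathbb B$. Hence $(N_y-N_y)^\circ\subset M_y$. By (F2) and (F3), $\mathrm{vol}(M_y)\ge c^d/\mathrm{vol}(N_y)$, and so

$$\frac{\mathrm{vol}(Q_y)}{\mathrm{vol}(M_y)}\le C^d\cdot\frac{\kappa\,\mathrm{vol}(Q_y)}{\rho^\nu}\cdot\kappa\,\mathrm{vol}(N_y)\cdot\frac{\rho^\nu}{\kappa^2}.$$

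The last factor is at most $\varepsilon^\nu$. Applying (J) to each of the two middle factors gives (5). □

For high ranks we combine (6) with the Steiner polynomial, which has also served as a potential in contextual search [15].

**Lemma 8.** *Let $Q\subset b\mathbb B$ be a convex body, and let $0<2r<s\le b$. Then $Q$ has a $4s$-net $\mathcal N$ with*

$$\log|\mathcal N|\le\frac{\log(1+b/s)}{\log(s/(2r))}\,\log\mathrm{vol}(Q/r+\mathbb B).$$

*Proof.* Let $\mathcal N$ be a maximal subset of $Q$ with mutual distances above $4s$, and put $\lambda=s/b\le1$. The translates of $\lambda Q+s\mathbb B\subset2s\mathbb B$ by points of $\mathcal N$ are disjoint and lie in $(1+\lambda)Q+s\mathbb B$. Thus

$$\log|\mathcal N|\le\varphi(t_2)-\varphi(t_1),$$

where $\varphi(t)=\log\mathrm{vol}(e^tQ+\mathbb B)$, $e^{t_1}=\lambda/s$ and $e^{t_2}=(1+\lambda)/s$.

The function $\varphi$ is nonnegative, and it is convex by (F4). With $e^{t_3}=1/r$, the difference is therefore at most $\varphi(t_3)(t_2-t_1)/(t_3-t_2)$. Finally, $t_2-t_1=\log(1+b/s)$ and $t_3-t_2\ge\log(s/(2r))$. □

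We now define the learner. For $i\ge0$, put

$$\kappa_i=C_0k4^{-i},\qquad \rho_i=2^iR,\qquad s_i=2^{i/2}\sqrt D .$$

Each value of the random seed in Algorithm 1 defines an expert. The learner runs Weighted Majority [14] on these experts. It starts from the distribution of the seed, predicts the label of greatest weight, and halves the weight of every expert that errs.

---

**Algorithm 1** A Perceptron initialized from caps

**Input:** $d,K,B$, and a mode, I or II.

1. For each $i$ with $\kappa_i\ge1$, draw $E_i$ uniformly from the list of Lemma 7 for $(\kappa_i,\rho_i)$.
2. In round $t$, predict a previously seen class $\hat y$ that maximizes $w_{\hat y}\cdot x_t$. In the first round, predict class 1.
3. If $y_t$ is new, draw $i\ge0$ with probability $2^{-i-1}$. If $\kappa_i<1$, set $w_{y_t}=0$. Otherwise form the cap $Q$ of $E_i$ in direction $x_t/\|x_t\|$, as in Lemma 7.
   * In mode I, draw $w_{y_t}$ uniformly from $Q$.
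   * In mode II, draw $w_{y_t}$ uniformly from a smallest $4s_i$-net of $Q$.
4. If $y_t$ is not new and $\hat y\ne y_t$, add $x_t/4$ to $w_{y_t}$ and subtract $x_t/4$ from $w_{\hat y}$.

---

**Theorem 2.** *For all $d\ge2$, $K\ge2$ and $B\ge1$, there is a deterministic learner, given these parameters, that makes at most $C\Psi$ mistakes on every $B$-separable sequence.*

*Proof.* If $D>R^2$, then $\Psi\ge B^2\log2$, and the Perceptron bound $2B^2$ of [7] suffices. Assume from now on that $D\le R^2$, and fix a sequence and a separator $U$.

Let $\hat u_y$ denote an expert's initial vector for class $y$. Call the expert *$\Gamma$-good* if some vectors $u_y'$ separate the sequence with margin $1/2$ among the appearing classes and satisfy $\sum_y\|\hat u_y-u_y'\|^2\le\Gamma$.

Each update in step 4 decreases $\sum_y\|w_y-u_y'\|^2$ by at least $\frac14-\frac18=\frac18$. By Lemma 5, a good expert therefore makes at most $C_0k+8\Gamma$ mistakes. Each mistake of the learner multiplies the total weight by at most $3/4$. So if an expert is $\Gamma$-good with probability at least $e^{-\Gamma}$, the learner makes at most $C(k+\Gamma)$ mistakes.

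Divide the appearing classes into groups. Group 0 has $\|u_y\|\le\rho_0$, and group $i\ge1$ has $\rho_{i-1}<\|u_y\|\le\rho_i$. By Lemma 5 and the norm bound, group $i$ has at most $\kappa_i$ members. Its parameter $\varepsilon_i$ in Lemma 7 satisfies $\varepsilon_i\le32^i(2+Rk^{-2/\nu})$. Hence (2) gives

$$d\log\varepsilon_i\le C(i+1)\,d\log(2K_*/k)=C(i+1)\,D\log(2R^2).\tag{8}$$

With probability at least $\exp(-\sum_i(i+2)\kappa_i)\ge e^{-Ck}$, the expert draws the body supplied by Lemma 7 for every nonempty group, and the correct group for every class. We condition on this event.

*Case 1: $D\le16R^{3/2}$.* Use mode I. By (5) and (8), with conditional probability at least $\exp(-CkD\log(2R^2))$, every $\hat u_y$ lies in $u_y+M_y/8$.

Suppose that this happens, and consider any point of the sequence. The true class loses at most $1/8$ in score. A class that trailed by $g\ge1$ gains at most $(1+g)/8$. Thus the vectors $\hat u_y$ themselves have margin at least $5/8$, and we may take $\Gamma=CkD\log(2R^2)$.

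In this case $\log(1+R^2/D)\ge\log(1+\sqrt R/16)\ge c\log(2R^2)$. Since also $D\log(2R^2)\ge1$, we obtain $k+\Gamma\le C\Psi$.

*Case 2: $16R^{3/2}<D\le R^2$.* Use mode II. Here $k\le kD\le C\Psi$ and $\log R\le D\le d$. Apply Lemma 8 to the caps of group $i$, with $b=4\rho_i$, $r=\sqrt{\rho_i}$ and $s=s_i$. These values satisfy

$$\frac{s}{2r}\ge2R^{1/4},\qquad \log(1+b/s)\le C(i+1)\log(1+R^2/D).$$

By (6) and (8), the logarithms of all the net sizes sum to at most

$$C\sum_i\kappa_i(i+1)^2\,D\log(1+R^2/D)\le C\Psi .$$

So with conditional probability at least $e^{-C\Psi}$, every class in every group $i$ has $\|\hat u_y-u_y\|\le4s_i$. In that event,

$$\sum_y\|\hat u_y-u_y\|^2\le16\sum_i\kappa_is_i^2\le CkD .$$

Taking $u_y'=u_y$ and $\Gamma=C\Psi$ finishes the proof. □

**Remark 3.** *Theorems 1 and 2 show that the optimal mistake bound is $\Theta(\Psi)$. If $K\le B^{1/5}$, then $D\ge d/10$, and the optimum is $\Theta\big(Kd\log(1+B^2/(Kd))\big)$ at every rank. If $R\ge d$, the optimum is $\Theta\big(kd\log(2K_*/k)\big)$. In this second regime, the factor $\log B$ in the halving bound shrinks to a constant as $K$ approaches $K_*$.*

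**Discussion:** The formula shows when truncating the spectrum can improve on $B^2$. Let $K\ge B^2$, so that $k=K_*$ and $R^2=B^{8/(d+3)}$. Then

$$\frac{\Psi}{B^2}=\frac{\log(1+t)}{t},\qquad t=\frac{R^2\log(2R^2)}{d\log2},$$

and $t$ decreases with $d$. Fix $0<\theta<8$ and let $B\to\infty$. At $d=(8\pm\theta)\log B/\log\log B$, we have $R^2=(\log B)^{8/(8\pm\theta)+o(1)}$ and $d=(\log B)^{1+o(1)}$. Hence the optimum is $\Theta(B^2)$ for all ranks above the larger value, and $o(B^2)$ for all ranks below the smaller one.

## IV. SELECTIVE SAMPLING

We now transfer both bounds to learners that see only the labels they request.

### A. Problem Setting

A sampler predicts in every round and then decides whether to query the label. All its mistakes count, whether or not the label is queried. It has *query rate* $q\in(0,1]$ if it makes at most $qT$ queries in expectation on every sequence of length $T$.

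### B. Label Query

The reduction below is the standard one from label-efficient learning [13].

**Theorem 4.** *Let $d\ge2$, $K\ge2$, $B\ge1$ and $0<q\le1$. Some sampler with query rate $q$ makes at most $C\Psi/q$ expected mistakes on every $B$-separable sequence. On some connected weighted graph, every sampler with query rate $q$ makes at least $c\Psi/q$ expected mistakes on a random $B$-separable sequence of distinct vertices.*

*Proof.* For the upper bound, query each label independently with probability $q$, and train the learner of Theorem 2 on the queried examples only. At most $C\Psi$ queried rounds are mistakes. Each query is independent of the current prediction, so the expected total is at most $C\Psi/q$.

For the lower bound, Theorem 1 covers $q\ge1/2$. Otherwise take its coin sequence, of length $N\ge c\Psi$. Repeat each term $r=\lfloor1/(2q)\rfloor$ times, on distinct vertices supplied by Lemma 1. The sampler makes at most $N/2$ queries in expectation, so on average at least $N/2$ blocks receive no query.

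The event that a block receives no query does not depend on that block's bit. On this event, the predictions within the block do not depend on the bit either. The expected number of mistakes is therefore at least $rN/4\ge N/(16q)$. □

## V. COMPARISON WITH CMOG AND MSG

This section shows that the algorithms of [19] can themselves be far from the optimum.

### A. The Algorithms

Both algorithms maintain a covariance matrix $A$, initially $\gamma I$, and a $d\times K$ matrix $H$, initially zero. Their scores at $x$ are $H^\top(A+xx^\top)^{-1}x$, which is a positive multiple of $H^\top A^{-1}x$. We break ties towards the smallest class index. After wrongly predicting $\hat y$ for a point with label $y$, CMOG performs the update

$$A\leftarrow A+xx^\top,\qquad H\leftarrow H+x(e_y-e_{\hat y})^\top .$$

On a mistake, MSG performs the same update if it queries the label, and otherwise leaves its state unchanged.

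### B. A Rank-Two Example

**Theorem 5.** *Let $d\ge2$, $K\ge4$ and $B\ge1.8\cdot10^5$. There is a connected weighted graph on which, for every $\gamma>0$, CMOG errs in every round of some $B$-separable sequence of at least $cB^2$ distinct vertices. The same holds for MSG under any tuning, against an adversary that sees which labels are queried.*

**Remark 6.** *For $d=2$ and $K=4$, the optimum is $\Theta(\log B)$ by Remark 3. The quadratic order is exact for CMOG: Theorem 1 of [19], with $\gamma=4B^2$ and its free parameter set to $2/\gamma$, bounds the number of mistakes by $4B^2$.*

*Proof.* We interleave two binary problems, each of which inflates the covariance in the direction that the other needs to learn.

Work in the first two coordinates. Put $\eta=18/B\le10^{-4}$ and $T=\lfloor10^{-4}\eta^{-2}\rfloor$. Give the points $\xi_\pm=(1,\pm\eta)$ the labels 1 and 2, and the points $\zeta_\pm=(\pm\eta,1)$ the labels 3 and 4. We use each point at scales $1$ and $1/8$. The class vectors

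$$\tfrac4\eta(2,1),\qquad\tfrac4\eta(2,-1),\qquad\tfrac4\eta(1,2),\qquad\tfrac4\eta(-1,2),$$

with zero for any further classes, separate all eight points with margin one.

Dividing the features by $\sqrt{1+\eta^2}$ makes every sequence of these points $B$-separable. For the algorithms this only amounts to rescaling $\gamma$, so we analyze the undivided points. Lemma 1 supplies a graph with $T$ copies of each point.

Let $v=H(e_1-e_2)$ and $v'=H(e_3-e_4)$. First present $\xi_-$, on which class 1 is wrongly predicted. Then present $\zeta_-$, on which class 4 is not predicted because it ties with class 3. We maintain the following invariant after $\tau\ge2$ updates:

* $|v_1|\in[\frac14,2]$ if $\tau$ is odd, and $|v_1|\in[\frac14-\eta,2+\eta]$ if $\tau$ is even.
* $|v_2|\le2+2\eta\tau$.
* The same bounds hold for $v'$, with the coordinates and the parities exchanged.

The invariant holds for $\tau=2$.

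In later odd rounds, present $\xi_-$ if $v_1>0$ and $\xi_+$ if $v_1<0$. Use scale $1/8$ if $|v_1|\ge1/2$, and scale 1 otherwise. In even rounds, do the same with $\zeta_\pm$ and $v_2'$. By symmetry it suffices to study $v$.

Let $2\le\tau\le T$ and $\Lambda=\gamma+\tau$. Because the problems alternate, $A_{11},A_{22}\in[\Lambda/192,\Lambda]$ and $|A_{12}|\le\eta\Lambda$. The score of class 1 minus that of class 2 at $x$ is a positive multiple of

$$x_1(A_{22}v_1-A_{12}v_2)+x_2(A_{11}v_2-A_{12}v_1).\tag{9}$$

*Odd rounds.* At $\xi_\pm$, expression (9) differs from $A_{22}v_1$ by at most

$$\Lambda(2\eta|v_2|+\eta^2|v_1|)<10^{-3}\Lambda<|A_{22}v_1| .$$

It thus has the sign of $v_1$, and the round is a mistake.

The update changes $v_1$ against its sign, by once or twice the scale. At scale $1/8$ this leaves $|v_1|\in[\frac14,2]$. At scale 1 it overshoots zero and leaves $|v_1|\in[\frac12,2]$. In both cases $v_2$ changes by at most $2\eta$.

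*Even rounds.* The vector $v$ changes by $-x$ if class 1 is predicted, by $x$ if class 2 is predicted, and not at all otherwise. So $v_1$ changes by at most $\eta$.

If $|v_2|<1$, then $|v_2|<2$ after the update. If $|v_2|\ge1$, then at $\zeta_\pm$ expression (9) differs from $A_{11}v_2$ by at most

$$\Lambda(2\eta|v_1|+\eta^2|v_2|)<|A_{11}v_2| .$$

Class 1 can then be predicted only if $v_2>0$, and class 2 only if $v_2<0$. Hence $|v_2|$ does not increase.

The invariant is preserved, and CMOG errs in all $T$ rounds. Against MSG, repeat each example on fresh vertices until its label is queried, and stop after $T$ rounds. MSG passes through the same states as CMOG, so it also errs in every round. □

## VI. CONCLUSIONS

We determined, up to absolute constants, the optimal worst-case mistake bound for separable multi-class learning with rank-$d$ graph features. The formula covers every rank $d\ge2$, every number of classes, every norm $B\ge1$ and every query rate. It shows when the quadratic guarantee of [19] can be improved and by how much. The algorithms of [19] can miss this improvement already at rank two.

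Our optimal learner is not efficient, and our lower bounds use dense weighted graphs built for the purpose. It remains open whether $\Theta(\Psi)$ can be attained in polynomial time, and whether bounded-degree graphs allow smaller bounds.
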